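# How High Can a Hacker Climb the Ladder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ladder leaderboard displays the best score of each account with a limited precision. We ask what score the best possible hacker reaches on it, for a given prediction problem and a given number of accounts. We determine this score to first order, for every binary classification problem. It is given by a recursion in the distortion–rate function of the labels, with one step per account, and an explicit attack attains it. For a hacker with no skill, the second account is worth more than the first. For a skilled hacker, the number of samples needed to keep the inflation of his score below the precision lies between quadratic and cubic in the inverse precision, and the exponent is set by the proportion of points near the decision boundary. In particular, the known cubic bound for Ladder is tight in the number of accounts and the number of submissions as well.

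## 1 Introduction

A competition host scores every submission on the same $n$ validation labels. Each published score leaks something about these labels, and a hacker can use the leak to obtain a score that no classifier deserves. The Ladder of Blum and Hardt [1] limits the leak by moving the displayed score only upward, and only in steps of size $\eta$. Zheng [2] simplified Ladder and considered a participant who spreads $k$ submissions over $M$ accounts. For a suitable $\eta$, the error is then $O((M\log k/n)^{1/3})$. The attacks tried in [2] stall, and that article leaves open how far a better one could go.

Later work mostly concerns the worst case. Hardt [3] showed that leaderboards which report nearly exact scores when they update cannot beat the exponent $1/3$. He also designed a randomized leaderboard with exponent $2/5$. His lower bound uses one account and a specially built problem, and it captures neither the factor $\log k$ nor the constant. Feldman, Frostig and Hardt [4] studied attacks that see every score, and Allouah and Duchi [5] studied leaderboards with several criteria.

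These results leave a host with several questions. On the problem at hand, what score will the best hacker display? How much does it help him to own a good model? And what is an additional account worth?

This article answers them for both versions of Ladder. We first show that one step of the display reveals the best member of an arbitrarily long list (Section 2). We turn this into an attack (Section 3), and we show that no attack does better to first order (Sections 4 and 5). Here are three consequences.

- A hacker with no skill needs about $4^{n\eta}$ submissions to reach a nearly perfect score with one account. With two accounts he needs about $1.73^{n\eta}$, which is fewer than the square root.
- A skilled hacker is held within $\eta$ of the Bayes accuracy by $\Theta\big(M\ln k\cdot\eta^{-2-1/(1+\alpha)}\big)$ samples, and not by fewer. Here $\alpha$ is the margin exponent of the problem.
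- The bound of [2] is tight in $M$, $k$ and $n$ together, once $k$ exceeds a fixed power of $n$.

The reason for the first fact is that a hacker who has learned to score high has also learned to score low: he negates his predictions. So he can open his next account far below $1/2$, where it has more steps left to climb.

Several ingredients are borrowed. The counting of histories comes from [1, 2]. Approaching the threshold with shifted submissions is due to [3]. Attacking the least confident points is a heuristic of [4]. Keeping the best of many random mutations is a standard evolutionary algorithm, whose order of progress was found in [6]. Lemma 4 is a version of the tilted-information converse in lossy compression [7], and the attack can be read as successive refinement [8].

## 2 Ladder failure

In this section, we describe the two weaknesses that the attack combines.

**Notation.** The validation points $(X_i,Y_i)$, $1\le i\le n$, have labels in $\{-1,+1\}$. A submission is a vector $v\in\{-1,+1\}^n$, and its score is its proportion of correct entries. Its *advantage* is its score minus $1/2$:
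$$\operatorname{adv}(v)=\frac1{2n}\sum_{i=1}^n v_iY_i .$$
We write $\operatorname{adv}_B(v)$ for the same expression with the sum restricted to $i\in B$. We write $[h]_\eta$ for $h$ rounded to the nearest multiple of $\eta$, with ties rounded up. We always assume $\eta\ge 3/n$.

> **Algorithm 1: Ladder, for one account**
>
> Set the display $R\leftarrow-\infty$. For each submission, with score $h$:
>
> - original version [1]: if $h>R+\eta$, then $R\leftarrow[h]_\eta$;
> - simplified version [2]: $R\leftarrow\max(R,[h]_\eta)$.

Both versions have the following properties.

- **(L1)** A score that changes the display is strictly higher than all earlier scores of the account. The display rises to this score, rounded.
- **(L2)** No score submitted so far exceeds the display by more than $\eta$.
- **(L3)** A score at most $1/n$ above an earlier score of the account raises the display by at most $\eta$.

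### 2.1 One step reveals the best of a long list

Give each point an independent uniform *key* in $\{1,\dots,n^3\}$. The keys are distinct with probability at least $1-1/(2n)$, and we assume that they are.

Consider a list of candidate submissions that agree outside a set $B$. The hacker spoils their common part, and then repairs it one entry at a time.

> **Algorithm 2: Sweep**
>
> **for** pass $p=0,1,\dots,n^3$, and within a pass for each candidate in order, **do**
>
> 1. Negate the entries outside $B$ whose key exceeds $p$, and submit the result.
> 2. If $p\ge1$ and the display has just changed, stop.
>
> Return the candidate that caused the last change (the first candidate if there was no change).

Let $\mathrm{low}$ be the best score in pass $0$. Let $\mathrm{high}$ be the score of the best unmodified candidate. We call the sweep *exact* if it returns the first best candidate in the list.

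**Lemma 1.** *The $q$-th sweep on an account is exact if*
$$\mathrm{high}_q>\max_{i\le q}\mathrm{low}_i+(q+1)\eta .$$
*The first sweep on an account always returns a candidate whose score is within $2\eta$ of the best.*

*Proof.* From one pass to the next, the scores of all candidates move by the same amount, which is at most $1/n$.

Suppose that $v$ changes the display in a pass $p\ge1$. By (L1), it beats the score that a best candidate $v^*$ had in pass $p-1$. Hence $\operatorname{adv}(v)>\operatorname{adv}(v^*)-1/n$. Scores are multiples of $1/n$, so $v$ is a best candidate. By (L1) again, it is the first one.

By (L3), such a change costs at most $\eta$. By induction on $q$, the display after pass $0$ of the $q$-th sweep is therefore at most $\max_{i\le q}\mathrm{low}_i+q\eta$. If no later pass changes it, (L2) gives $\mathrm{high}_q\le\max_{i\le q}\mathrm{low}_i+(q+1)\eta$. This proves the first claim.

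On a new account, the display changes in pass $0$. If the last change occurs in that pass, the second claim follows from (L1) and (L2). Otherwise the sweep is exact. ∎

### 2.2 A long list of mutations contains a good one

To *mutate* $v$ on a set $J$, draw $\pi$ uniformly from $[0,1]$ and negate each entry in $J$ independently with probability $\pi$. The number of negated entries is uniform on $\{0,\dots,|J|\}$. Given this number, the negated subset is uniform.

**Lemma 2.** *Suppose that $v$ is correct on $d$ of the $j$ points of $J$. Let $0\le w<1/2$, and let $d'$ be an integer with $d<d'\le j(1/2+w)$. A mutation is correct on at least $d'$ points of $J$ with probability at least*
$$\frac1{j+1}\left(\frac{1-2w}{1+2w}\right)^{d'-d}.$$

*Proof.* If $d<j-d'$, it is enough to negate all of $J$, which happens with probability $1/(j+1)$. So assume $j-d'\le d<d'$.

Let $P(d\to d')$ be the transition probability of the number of correct entries. Start from $d'$ correct entries and negate the entries one by one in random order. The count moves by $\pm1$ and ends at $j-d'$, so it visits $d$. A mutation is this walk stopped at a uniform time. Hence $P(d'\to d)\ge1/(j+1)$.

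The mutation kernel is symmetric on $\{-1,+1\}^J$, so
$$\binom jdP(d\to d')=\binom j{d'}P(d'\to d).$$
Finally, for $1\le i\le d'$ we have $\binom ji/\binom j{i-1}=(j-i+1)/i\ge(1-2w)/(1+2w)$. ∎

## 3 Sandbagging attack

From now on, the validation points are drawn i.i.d. from a distribution $\mathcal D$. Let $b$ be its Bayes classifier, and define the *margin* $U=u(X)\in[0,1/2]$ by
$$\Pr(Y=b(X)\mid X)=\tfrac12+U .$$

The hacker knows $\mathcal D$. He sees $X_1,\dots,X_n$ and the displays of his own $M$ accounts, and nothing else. He makes at most $k$ submissions in total. We may think of $X$ as whatever he knows about a point. The case $U\equiv0$ is then the hacker with no skill, as in the attacks of [1, 2].

The attack assigns each point independently and uniformly to one of $K$ blocks $B_1,\dots,B_K$. It improves one block at a time, and uses the other blocks to keep its score just below the next step. It starts with the points of small margin.

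> **Algorithm 3: Sandbagging attack**
>
> Parameters: $K$, $N$, levels $w_1\le w_2\le\cdots$, a last sweep $T$, and an account for each sweep.
>
> Set $v\leftarrow(b(X_i))_i$.
>
> **for** $t=0,1,\dots,T$ **do**
>
> 1. If $t=0$, set $B=B_K$ and $r=1$. Otherwise write $t=(r-1)K+j$ with $1\le j\le K$, and set $B=B_j$.
> 2. List $v$ and $N$ independent mutations of $v$ on $\{i\in B:U_i<w_r\}$. As an exception, when $t=K$ the candidates take the same values on $B$ as in sweep $0$, and agree with $v$ elsewhere.
> 3. Sweep this list, and replace $v$ by the result.
>
> Submit $v$.

Sweep $0$ is a warm-up. It may be inexact, because a hacker with no skill has no advantage to spoil yet. This is why sweep $K$ repeats it. The parameters are fixed in Section 5.3.

The attack needs less information than the model grants.

- **It need not see the $X_i$.** Suppose that $X$ has a coordinate that is uniform on $[0,1]$ and independent of everything else. Blocks and keys can be read from that coordinate, and the mutation coins can be attached to the keys. Each submission is then a classifier chosen from the displays alone, as in the theorem of [2].
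- **It need not see the scores.** It only uses whether a display has changed. Suppose that only ranks are shown, with equal displays tied. Give each account a twin that repeats each submission immediately afterwards. A change then appears as a broken tie, so $2M$ accounts and $2k$ submissions suffice.

## 4 Sample complexity

In this section, we give the score of the best hacker and read the sample complexity from it.

For $0\le w\le1/2$, define
$$\psi(w)=(\tfrac12+w)\ln(1+2w)+(\tfrac12-w)\ln(1-2w).$$
This is the information needed to predict a fair coin with accuracy $1/2+w$. Raising every margin below $w$ up to $w$ gives the advantage $A(w)$ and costs the information $I(w)$ per point, where
$$A(w)=\mathbb E\max(U,w),\qquad I(w)=\mathbb E\big[\psi(\max(U,w))-\psi(U)\big].$$
The distortion–rate function of $Y$ given $X$, expressed as an advantage, is
$$\Phi(\rho)=\max\{A(w):I(w)\le\rho\}.$$

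Put
$$L=\ln k,\qquad c=\frac{L}{n\eta},\qquad \sigma=\Phi(L/n),\qquad z_0=\mathbb E\,U .$$
The Bayes accuracy is $1/2+z_0$. By Lemma 3 below, $\sigma$ is of order $z_0+\min(1,\sqrt{L/n})$. For $m=1,2,\dots$, let $z_m$ be the unique positive solution of
$$z_m=\Phi(cH_m),\qquad\text{where}\quad H_m=\sum_{j=1}^m(z_{j-1}+z_m).\tag{1}$$

**Theorem.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\mathcal D$ and $M\ge1$ be arbitrary, and suppose that*
$$n\ge C,\qquad k\ge n^C,\qquad 3/n\le\eta\le\sigma/C .$$
*Then the following hold for both versions of Ladder.*

1. *For every hacker, with probability at least $1-\epsilon$, all his submissions have advantage at most*
$$z_0+(1+\epsilon)(z_M-z_0)+C/\sqrt n .$$
2. *With probability at least $1-\epsilon$, Algorithm 3 with suitable parameters makes a submission with advantage at least*
$$z_0+(1-\epsilon)(z_M-z_0)-C/\sqrt n .$$

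The display is within $\eta$ of the best score. So the best hacker displays essentially $1/2+z_M$. We call $G=z_M-z_0$ his *inflation*.

Equation (1) describes the optimal use of the accounts. The hacker opens account $j$ when the earlier ones have stalled at advantage $z_{j-1}$. He opens it at advantage $-z_{j-1}$. When all $m$ accounts have reached $z_m$, they have climbed $H_m/\eta$ steps in total. Each step yields $L$ nats, so he holds $cH_m$ nats per point.

The condition $\eta\le\sigma/C$ is necessary up to the constant. If $1/2$ is a multiple of $\eta$ and $\eta\ge5\sigma$, then with high probability every account displays $1/2$ throughout, however large $M$ is (Section 5.2).

The following consequences concern limits in which $n\to\infty$, $L/\ln n\to\infty$ and $\eta/\sigma\to0$.

**A hacker with no skill.** If $U\equiv0$, then (1) reads $\psi(z_m)=cH_m$ as long as $z_m<1/2$. Fix $c$, so that $k=e^{cn\eta}$.

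With one account, $z_1=1/2$ exactly when $c\ge2\ln2$. Hence a score of $1-o(1)$ costs $4^{(1+o(1))n\eta}$ submissions. With two accounts, the condition is $c(1+z_1)\ge\ln2$. Numerically, equality holds at $z_1\approx0.261$ and $e^c\approx1.73$.

Now let $Mc\to0$. We have $2z^2\le\psi(z)=2z^2(1+O(z^2))$, so induction on $m$ gives
$$G\sim\xi_M\,\frac{\ln k}{2n\eta},\qquad\text{where}\quad \xi_m>0,\quad \xi_m^2=m\xi_m+\sum_{j=1}^{m-1}\xi_j .$$
Here $\xi_1=1$ and $\xi_2=1+\sqrt2$. Another induction gives $\frac32(m-1)\le\xi_m\le\frac32m$. So two accounts give $2.41$ times the inflation of one, and many accounts give $3/2$ times as much each.

**A skilled hacker.** Fix $\mathcal D$ with $z_0>0$. Suppose that
$$F(w):=\Pr(U\le w)\sim\kappa w^\alpha\qquad(w\to0),$$
with $\kappa>0$ and $\alpha\ge0$. This is the margin exponent of [9]. The case $\alpha=0$ means that a proportion $\kappa$ of the labels is pure noise. We have
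$$A(w)-z_0=\int_0^wF\sim\frac{\kappa w^{1+\alpha}}{1+\alpha},\qquad I(w)=\int_0^w\psi'F\sim\frac{4\kappa w^{2+\alpha}}{2+\alpha}.$$
Let $Mc\to0$. Since $H_M\le M$, we get $z_M\to z_0$ and thus $H_M\sim2Mz_0$. Solving $I(w)=cH_M$ gives
$$G\sim\frac{\kappa}{1+\alpha}\left(\frac{(2+\alpha)z_0}{2\kappa}\cdot\frac{M\ln k}{n\eta}\right)^{\frac{1+\alpha}{2+\alpha}} .$$
Keeping the inflation below the precision $\eta$ therefore takes
$$n=\Theta\!\left(M\ln k\cdot\eta^{-2-\frac1{1+\alpha}}\right)$$
samples. If $U$ has a density that is continuous and positive at $0$, then $\alpha=1$ and the exponent is $5/2$.

**The cubic bound is tight.** For $\alpha=0$, the threshold is $n\sim\kappa z_0M\ln k/\eta^3$. The constant satisfies $\kappa z_0\le\kappa(1-\kappa)/2\le1/8$. Equality holds when half of the labels are pure noise and the other half are certain.

No classifier beats the Bayes accuracy, so the inflation bounds the leaderboard error of [1, 2] from below, up to $\eta$. On the distribution just described, the error is thus $\Omega((M\ln k/n)^{1/3})$ whenever $\eta$ is below a small multiple of this quantity. For larger $\eta$, one classifier whose accuracy is far from the multiples of $\eta$ already causes an error of order $\eta$. This conclusion uses only one value of $\epsilon$, so it holds for $k$ above a fixed power of $n$.

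## 5 Proof of Theorem

We first record some properties of $\Phi$. We then count the submissions that any hacker can produce. Finally, we show that Algorithm 3 wastes almost none of the available information.

### 5.1 The function Φ

We have $\psi'(w)=\ln\frac{1+2w}{1-2w}$. This function is convex, vanishes at $0$, and has derivative at least $4$.

For $w\in[0,1/2)$ and $w'\in[0,1/2]$,
$$I(w')-I(w)\ge\psi'(w)\,\big(A(w')-A(w)\big).\tag{2}$$
Indeed, $\max(U,w)$ and $\max(U,w')$ are either equal or both lie between $w$ and $w'$, and $\psi'$ is increasing. It follows that for $0<w<1/2$ and $\rho\ge0$,
$$\Phi(\rho)\le A(w)+\frac{\rho-I(w)}{\psi'(w)}.\tag{3}$$

**Lemma 3.** *The function $\Phi$ is nondecreasing, continuous and concave, with $\Phi(0)=z_0$. The ratio $\Phi(\rho)/\sqrt\rho$ is nonincreasing, and*
$$\tfrac12\min(1,\sqrt\rho)\le\Phi(\rho)\le z_0+\sqrt{\rho/2}.$$

*Proof.* For $w\ge u\ge0$ we have $\psi(w)-\psi(u)\ge2(w-u)^2$. Jensen's inequality then gives $I(w)\ge2(A(w)-z_0)^2$. This proves the upper bound, and with it the value and continuity at $0$.

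For $\rho\ge I(1/2)$, $\Phi$ equals its maximum $1/2$. For $0<\rho<I(1/2)$, choose $w$ with $I(w)=\rho$. Then (3) shows that $\Phi(\rho)=A(w)$, and that $\Phi$ lies below a line of slope $1/\psi'(w)$ through this point. So $\Phi$ is concave.

For the same $w$,
$$\rho\le\psi(w)\le w\psi'(w)/2\le\Phi(\rho)\psi'(w)/2 .$$
Hence $\Phi'(\rho)\le\Phi(\rho)/(2\rho)$ almost everywhere, and $\Phi(\rho)/\sqrt\rho$ is nonincreasing. The lower bound follows because $\Phi(1)=1/2$. ∎

We will use two consequences repeatedly. For $0\le a\le1$,
$$\Phi(a\rho)\ge\sqrt a\,\Phi(\rho),\qquad\Phi(a\rho)-z_0\ge a\,(\Phi(\rho)-z_0),\tag{4}$$
and both inequalities are reversed for $a\ge1$.

By Lemma 3, the ratio $\Phi\big(c(mz+z_0+\dots+z_{m-1})\big)/z$ is continuous and strictly decreasing in $z>0$. It tends to infinity at $0$ and is at most $1$ at $z=1/2$. So (1) has a unique positive solution, and $z_m\ge z_{m-1}$. Since $c\sigma\ge c\eta=L/n$, we also have $z_1\ge\sigma$. Thus $H_m\ge m\sigma$.

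Under the hypotheses of the theorem, both $\eta$ and $n^{-1/2}$ are at most $2\sigma/\sqrt C$. Below, "for large $C$" refers to a threshold that depends only on $\epsilon$.

### 5.2 No hacker climbs higher

**Lemma 4.** *Let $V$ be a set of at most $Q$ submissions that depends only on $X_1,\dots,X_n$, and let $s>0$. With probability at least $1-2e^{-s}$,*
$$\max_{v\in V}\operatorname{adv}(v)\le\Phi\Big(\frac{\ln Q+s}n\Big)+\sqrt{\frac s{2n}} .$$

*Proof.* Multiplying labels and predictions by $b(X_i)$, we may assume $b\equiv1$. Let $\rho=(\ln Q+s)/n$. The claim is trivial if $\rho\ge I(1/2)$. Otherwise choose $w$ with $I(w)=\rho$, and $\lambda$ with $\tanh\lambda=2w$. Then
$$(1\pm2w)\cosh\lambda=e^{\pm\lambda},\qquad\psi(w)=2w\lambda-\ln\cosh\lambda .$$
Define
$$Z_i=\begin{cases}\ln\big((1+2U_iY_i)\cosh\lambda\big)&\text{if }U_i<w,\\ \lambda Y_i&\text{if }U_i\ge w.\end{cases}$$
These variables are i.i.d., lie in $[-\lambda,\lambda]$, and have mean $2\lambda A(w)-I(w)$.

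For both values of $v_i$, we have $\mathbb E[e^{\lambda v_iY_i-Z_i}\mid X_i]\le1$. Indeed, this expectation equals $1$ if $U_i<w$ or $v_i=1$. In the remaining case it equals $(\frac12+U_i)e^{-2\lambda}+(\frac12-U_i)e^{2\lambda}$, which decreases in $U_i$ and equals $1$ at $U_i=w$.

Apply Markov's inequality and a union bound, conditionally on the $X_i$. With probability at least $1-e^{-s}$, every $v\in V$ satisfies
$$2n\lambda\operatorname{adv}(v)\le\sum_iZ_i+n\rho .$$
By Hoeffding's inequality, with probability at least $1-e^{-s}$,
$$\sum_iZ_i\le2n\lambda A(w)-n\rho+\lambda\sqrt{2ns}.$$
Combine the two bounds and use $A(w)=\Phi(\rho)$. ∎

*Proof of part 1.* Fix the hacker's randomness and number his accounts in order of first use. Given the $X_i$, his next move is a function of the history of displays.

Let $\nu=(1+\epsilon)^{1/3}$ and $s=\ln(8/\epsilon)$. Set
$$\bar z_0=z_0+2\sqrt{s/n},\qquad\bar z_m=\nu^2z_m\quad(m\ge1).$$
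For large $C$, this sequence is nondecreasing.

Call a history of length less than $k$ *$m$-tame* if it uses at most $m$ accounts and every value displayed after a submission to account $j$ lies in
$$\big[\tfrac12-\bar z_{j-1}-\tfrac\eta2,\ \tfrac12+\bar z_m+\tfrac\eta2\big].$$
Let $V_m$ consist of the submissions that follow $m$-tame histories, together with their negations. Then $V_0\subseteq V_1\subseteq\dots\subseteq V_M$, and $|V_0|\le2$.

*Counting.* The interval of account $j$ contains at most $(\bar z_{j-1}+\bar z_m)/\eta+2$ multiples of $\eta$. For each account and each such multiple, record the first time, if any, at which the display is at least this value. Together with the length, these records determine the history. Each record has at most $k$ possible values. So for $m\ge1$,
$$|V_m|\le Q_m:=2k^{\,1+2m+(\nu^2H_m+2\sqrt{s/n})/\eta}.$$
For large $C$, using $H_m\ge m\sigma$, we get
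$$\frac{\ln Q_m+ms}n\le c\big(\nu^2H_m+2\sqrt{s/n}+4m\eta\big)\le\nu^3cH_m.\tag{5}$$

*Bounding each list.* We claim that, with probability at least $1-6e^{-s}$,
$$|\operatorname{adv}(v)|\le\bar z_m\qquad\text{for all }0\le m\le M\text{ and }v\in V_m.\tag{6}$$
For $m=0$, this follows from Lemmas 3 and 4, with failure probability $2e^{-s}$.

For $m\ge1$, apply Lemma 4 with $ms$ in place of $s$. By (5) and (4), we obtain the bound $\nu^{3/2}z_m+\sqrt{ms/(2n)}$. Now $z_m\ge\Phi(mL/n)$. So either $z_m=1/2$ and (6) is trivial, or $z_m\ge\frac12\sqrt{mL/n}$. In the second case, for large $C$,
$$\sqrt{ms/(2n)}\le z_m\sqrt{2s/L}\le(\nu^2-\nu^{3/2})z_m .$$
The failure probabilities $2e^{-ms}$ sum to at most $4e^{-s}$. This proves (6).

*Induction on time.* Assume (6), and suppose that the actual history uses $m$ accounts and is $m$-tame. This holds at the start with $m=0$. The next submission lies in $V_m$, so its advantage is in $[-\bar z_m,\bar z_m]$. If it goes to an old account, the history stays $m$-tame. If it opens account $m+1$, the history becomes $(m+1)$-tame. Hence every actual submission lies in $V_M$.

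Finally, apply Lemma 4 once more to $V_M$, with parameter $s$. By (5) and (4), every submission has advantage at most
$$\Phi(\nu^3cH_M)+\sqrt{s/(2n)}\le z_0+(1+\epsilon)(z_M-z_0)+\sqrt{s/(2n)} .$$
The total failure probability is at most $8e^{-s}=\epsilon$. ∎

Lemma 4 also proves the claim about $\eta\ge5\sigma$ in Section 4. There $\eta\le1/2$, so $\sigma<1/2$ and $\sqrt{L/n}\le2\sigma$. Take the submissions made along the history in which every display is $1/2$, together with their negations. Use $Q=2k$ and $s=L/2$, with $k\ge4$. With probability at least $1-2/\sqrt k$, all their advantages are at most $\sqrt2\sigma+\sigma<\eta/2$. This history is then the actual one.

### 5.3 The attack climbs that high

*Proof of part 2.* Set
$$\delta=\epsilon/14,\quad\theta=1-\delta,\quad K=\lceil1/\delta\rceil,\quad N=\lceil k/n^6\rceil,\quad L'=L-10\ln n,\quad\ell=KL'/n .$$
Then $N\ge n^4e^{L'}$. For large $C$, we also have $L'\ge\theta L\ge\ln n$ and $\ell\ge L/n$.

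**Step 1: the levels.** Let $w_0=0$ and $w_*=1/2-1/n$. Let $w_r$ be the largest $w\in[w_{r-1},w_*]$ such that
$$\big(A(w)-A(w_{r-1})\big)\,\psi'(w)\le\ell .$$
Equality holds when $w_r<w_*$. Write $a_r=A(w_r)$. We claim that for $r\ge1$,
$$a_r\ge z_0+\frac{r}{r+2+\ln r}\big(\Phi(r\ell)-z_0\big)-\frac1n.\tag{7}$$

This is clear if $w_r=w_*$, because then $a_r\ge1/2-1/n$. Otherwise, put $\beta_i=\psi'(w_i)$ and
$$\Delta=a_r-z_0=\sum_{i=1}^r\frac\ell{\beta_i}\ge\frac{r\ell}{\beta_r}.$$
By (2), $I(w_i)-I(w_{i-1})\ge\ell\beta_{i-1}/\beta_i$. So (3) gives
$$\Phi(r\ell)\le a_r+\frac\ell{\beta_r}\sum_{i=1}^r\Big(1-\frac{\beta_{i-1}}{\beta_i}\Big).$$
An index with $\beta_i\le\beta_r/r$ contributes at most $\ell/(r\beta_i)$ to the last term, so these indices contribute at most $\Delta/r$ together. Among the other indices, the first parenthesis is at most $1$. Each later one is at most $\ln(\beta_i/\beta_{i-1})$, and these logarithms sum to at most $\ln r$. Hence $\Phi(r\ell)-z_0\le\Delta\big(1+(2+\ln r)/r\big)$, which proves (7).

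Define
$$\mu=\theta^5,\qquad T_0=0,\qquad T_m=\lceil\mu^2H_m/\eta\rceil .$$
The last sweep is $T=\min(T_M-1,\,r_*K)$, where $r_*$ is the first $r$ with $w_r=w_*$.

Since $\psi'(w_*)\le\ln n\le L'$, we have $a_r-a_{r-1}\ge K/n$ for $r<r_*$. So there are at most $n/2+K+1\le n$ sweeps. The attack therefore makes at most $n(n^3+1)(N+1)+1\le k$ submissions.

**Step 2: the progress of one block.** For a block $B$, let
$$W_B(w)=\frac1n\sum_{i\in B}\Big(w\,\mathbf 1\{U_i<w\}+\tfrac12b(X_i)Y_i\,\mathbf 1\{U_i\ge w\}\Big).$$
Its mean is $A(w)/K$. It is a combination, with coefficients at most $1/2$ in absolute value, of the empirical frequencies of three families of events, each nested in $w$.

The Dvoretzky–Kiefer–Wolfowitz inequality [10] says that an empirical distribution function deviates from its mean by more than $x$ somewhere with probability at most $2e^{-2nx^2}$. Hence there is $\gamma=C_1/\sqrt n$, with $C_1$ depending only on $\epsilon$, such that with probability at least $1-\epsilon/2$,
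$$W_B(w)\ge A(w)/K-\gamma+1/n\qquad\text{for all }B\text{ and }w.\tag{8}$$
Fix a sample and blocks that satisfy (8), and fix distinct keys.

Consider the *ideal run*. In it, sweep $0$ is carried out on account $1$, and every later sweep is replaced by the choice of the first best candidate. We show that, with high probability, each block satisfies
$$\operatorname{adv}_B(v)\ge a_r/K-\gamma\tag{9}$$
after its $r$-th such choice.

For $r=0$, that is, for the Bayes predictions, this is (8) with $w=0$. Assume (9) for $r-1$. Let $v$ be the vector from which the $r$-th list of $B$ is generated, and let $J=\{i\in B:U_i<w_r\}$ have $j$ points. The entries in $B\setminus J$ have never been mutated. So a candidate with $d$ correct entries in $J$ has
$$\operatorname{adv}_B=W_B(w_r)+\frac{d-j(1/2+w_r)}n .$$
Let $d'$ be the least integer for which this expression is at least $a_r/K-\gamma$. By (8), $d'\le j(1/2+w_r)$. By the induction hypothesis, the count $d$ of $v$ satisfies
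$$d'-d\le n(a_r-a_{r-1})/K+1 .$$

If $d\ge d'$, the candidate $v$ itself suffices. Otherwise, by Lemma 2 and the definition of $w_r$, each mutation suffices with probability at least
$$\frac{e^{-L'-\psi'(w_r)}}{n+1}\ge\frac{e^{-L'}}{n(n+1)} .$$
All $N$ mutations fail with probability at most $e^{-n^2/2}$.

The total failure probability so far is at most $\epsilon/2+1/(2n)+ne^{-n^2/2}\le\epsilon$. The rest of the proof is deterministic.

**Step 3: the room for sandbagging.** Let $v^t$ be the vector after sweep $t$ of the ideal run, and let
$$g_t=\min_B\operatorname{adv}_{B^c}(v^t),$$
where the minimum is over the $K$ blocks. Every list for $t\ge1$ contains the current vector. So each $\operatorname{adv}_B(v^t)$ is nondecreasing in $t$, and so is $g_t$. By Lemma 1 and (9),
$$\operatorname{adv}_{B_K}(v^0)\ge a_1/K-\gamma-2\eta .$$

Choose $t_0\ge K$, depending only on $\epsilon$, such that for all $t\ge t_0$ the number $r=\lfloor t/K\rfloor$ satisfies $rK\ge\theta t$ and $r/(r+2+\ln r)\ge\theta$. Then $r\ell\ge\theta^2ct\eta$. By (7) and (4),
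$$a_{\lfloor t/K\rfloor}\ge z_0+\theta^3\big(\Phi(ct\eta)-z_0\big)-1/n\qquad(t\ge t_0).\tag{10}$$

Put $\zeta=K\gamma+2\eta+1/n$. For large $C$, this is an arbitrarily small multiple of $\sigma$. Summing the bounds for $K-1\ge\theta K$ blocks gives
$$g_t\ge\theta^4\Phi(ct\eta)-\zeta\qquad(t=0\text{ or }t\ge t_0).\tag{11}$$
For $t\ge1$, both $B_1$ and $B_K$ have been improved, and (7) gives $a_1\ge\sigma/3-1/n$. Hence
$$g_t\ge\sigma/(3K)-\zeta\qquad(t\ge1).\tag{12}$$

Suppose that the actual run agrees with the ideal run before sweep $t\ge1$. Let $\tau\le t$ be a sweep on block $B$. Indexing low and high by the sweep number, we have
$$\mathrm{high}_t=\tfrac12+\operatorname{adv}(v^t),\qquad\mathrm{low}_\tau\le\tfrac12+\operatorname{adv}_B(v^\tau)-\operatorname{adv}_{B^c}(v^\tau)+2\eta ,$$
where the term $2\eta$ is needed only for $\tau=0$. Since $\operatorname{adv}_B(v^t)\ge\operatorname{adv}_B(v^\tau)$, it follows that $\mathrm{high}_t-\mathrm{low}_\tau\ge g_t+g_\tau-2\eta$.

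By Lemma 1, sweep $t$ is therefore exact if its account has hosted $q$ earlier sweeps and
$$g_\tau+g_t\ge(q+5)\eta\qquad\text{for every sweep }\tau\le t\text{ on this account.}\tag{13}$$

**Step 4: the choice of accounts.** For large $C$, we have $T_1>t_0$. All sweeps $t<t_0$ go to account $1$. For $1\le t<t_0$, (11) and (12) give
$$g_0+g_t\ge\sigma/(3K)-2\zeta\ge(t_0+5)\eta$$
for large $C$, so (13) holds.

For $t\ge t_0$, let $m$ satisfy $T_{m-1}\le t<T_m$. We will use one of the accounts $1,\dots,m$, so account $j$ is never used before sweep $T_{j-1}$. Let $q_j$ be the number of earlier sweeps on account $j$, so that $\sum_{j\le m}q_j=t$. Define
$$E_j=\Phi(cT_{j-1}\eta)+\Phi(ct\eta),$$
and note that $E_j\ge\sigma$.

Put $\chi=t\eta/H_m$, so that $\chi<\mu^2$. By (4), $\Phi(ct\eta)\ge\sqrt\chi\,z_m$ and $\Phi(cT_{j-1}\eta)\ge\mu z_{j-1}\ge\sqrt\chi\,z_{j-1}$. Therefore
$$\mu\sum_{j\le m}E_j\ge\mu\sqrt\chi\,H_m\ge\chi H_m=\eta\sum_{j\le m}q_j .$$
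So some $j\le m$ has $q_j\eta\le\mu E_j$. We send sweep $t$ to this account. The choice does not depend on the sample.

By (11) and the monotonicity of $g$, every sweep $\tau\le t$ on this account satisfies
$$g_\tau+g_t\ge\theta^4E_j-2\zeta\ge\mu E_j+\delta\theta^4\sigma-2\zeta\ge(q_j+5)\eta$$
for large $C$. So (13) holds. By induction, the actual run is the ideal run.

**Step 5: the final score.** If $T=r_*K$, then (9) gives $\operatorname{adv}(v^T)\ge1/2-1/n-K\gamma$, which is enough.

Otherwise $T=T_M-1\ge t_0$, and $T\eta\ge\mu^2H_M-\eta\ge\theta^{11}H_M$ for large $C$. By (9), (10) and (4),
$$\operatorname{adv}(v^T)\ge a_{\lfloor T/K\rfloor}-K\gamma\ge z_0+\theta^{14}(z_M-z_0)-K\gamma-1/n .$$
Since $\theta^{14}\ge1-\epsilon$, this proves part 2. ∎

## 6 Discussion

The robustness of Ladder depends on the problem only through the distribution of the margin. Easy points give the hacker steps to climb, and uncertain points give him something to learn. The cubic sample complexity appears when a fixed proportion of the labels is pure noise and the hacker also has some skill. A host with a calibrated model can estimate the margins and evaluate (1) before choosing $\eta$.

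The theorem has limits. It measures the inflation above the Bayes accuracy, which is what allows a hacker to outrank every honest participant. Its upper bound does not control the full leaderboard error, since a weak classifier may be overrated by more than $G$ while staying below that accuracy. We have not optimized the exponent in $k\ge n^C$, and the best score under a small submission budget remains open. The theorem also concerns Ladder only, and randomized leaderboards do better in the worst case [3].

Finally, the attack gets much of its information from steps that an honest participant has no reason to use, including steps below $1/2$. This suggests starting each account at the score of a public baseline rather than at $-\infty$.
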